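# Limits on the Look-Ahead of a Multiple-Predecessor-Following Predictor-Feedback CACC Law in Homogeneous Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far ahead a vehicle can look under the multiple-predecessor-following (MPF) predictor-feedback cooperative adaptive cruise control (CACC) law of Samii, Angelopoulos, and Bekiaris-Liberis. The platoon consists of identical third-order vehicles with lag $\tau$, time headway $h$, an actuation delay, and a common communication delay $\theta$. String stability is meant in the weak sense that amplification is bounded independently of the platoon length. For any positive per-link gains and any delays, including zero, we prove that disturbances grow exponentially along the platoon once the number $m$ of predecessors is large enough.

We then find sharp limits for two remedies. If the gains are retuned with $m$ and $\theta=0$, the best closed-loop decay rate compatible with string stability is asymptotic to $\sqrt{3/(mh\tau)}$. Alternatively, fixed gains that are string stable with a margin for one predecessor may be shared among $m$ predecessors with arbitrary nonnegative weights. As $m\to\infty$ and $\theta\to0$, the largest string stable mean look-ahead is then asymptotic to $(\alpha\tau\theta)^{-1}\tanh^2(\pi^{-1}\sqrt{\theta/\tau}\,\ln m)$, where $\alpha$ is the spacing gain. It grows as $\ln^2m$ for $\theta=0$ and stays bounded for every $\theta>0$.

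## I. Introduction

### A. Motivation

In MPF designs the number $m$ of predecessors is normally treated as a resource, because the known lower bounds on the time headway decrease with $m$. The predictor-feedback design of [1] carries this benefit over to vehicles with long actuation delays. Its numerical study, however, shows a reversal: the admissible headway improves up to $m=4$ and worsens at $m=5$. The explanation suggested in [1] is that the vehicle receives too much delayed information.

That study uses a test that is sufficient, but not necessary, for bounded amplification. The reversal could therefore belong to the test alone. Can a vehicle really listen to too many predecessors? If so, is the delay to blame, and how much can be recovered by retuning the gains or by giving less weight to distant vehicles?

### B. Literature on MPF Designs

The nominal law of [1] sums the spacing errors of consecutive pairs of vehicles, as in [2]–[4]. These works bound the headway from below, using conditions on the $\mathcal H_\infty$ norms of the individual links. When such a condition fails, it does not follow that disturbances grow.

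A second family of laws computes all desired distances from the ego vehicle's own speed. Its headway bounds, with and without delays, are proportional to $1/(m+1)$ [5]–[7]. A favorable effect of $m$ on the per-link gain of consensus protocols is reported in [8].

Among the negative results, [9] bounds amplification from below when the communication range is limited. In [10], high-order consensus with fixed gains loses stability as the network grows. To our knowledge, no earlier result shows that increasing the range of the law in [1]–[4] must cause unbounded amplification, or determines the limits obtained here.

Two of our tools are classical. Testing string stability through the roots of a spatial characteristic polynomial is standard, see [11], [12]. The squared logarithm in Theorem 3 reflects the conformal map of a disc onto the inside of a parabola, see, e.g., [13].

### C. Contributions

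For homogeneous platoons we obtain the following.

1. We give explicit necessary conditions for string stability (Theorems 1 and 2). The condition for zero communication delay is sharp at high gain. Together they show that every fixed choice of per-link gains fails for large $m$ (Corollary 1).
2. For equal weights and zero communication delay, we determine the asymptotically best decay rate over all gains (Corollary 2). It exceeds the best rate allowed by the test of [1] by a factor of order at least $\sqrt m$.
3. For fixed total gains with a single-predecessor stability margin, we determine the largest mean look-ahead over all nonnegative weights, asymptotically for long range and small communication delay (Theorem 3).

### D. Organization

Section II describes the platoon and the control law. Section III states and illustrates the results, and Section IV concludes. The proofs are in Appendices A–D.

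## II. CACC for Homogeneous Platoons With Actuation and Communication Delays

### A. Vehicle Model, Available Information, and Nominal Law

*a) Vehicle dynamics:* The spacing $s_i$, speed $v_i$, and acceleration $a_i$ of vehicle $i$ obey

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i(t)=-a_i(t)+u_i(t-D),\tag{1}$$

with lag $\tau>0$ and actuation delay $D\ge0$.

*b) Available information:* Vehicle $i$ uses its own state and past input without delay. It uses the states and inputs of its $m$ predecessors with a common delay $\theta\ge0$, denoted $D_{\rm c}$ in [1].

*c) Nominal law:* Let $h,\alpha,b,c>0$ and $k=\alpha/h$. Let $w_1,\dots,w_m\ge0$ be weights with sum one. The nominal law is

$$u_i=\tau\sum_{n=1}^m w_n\Big[k\sum_{l=0}^{n-1}(s_{i-l}-hv_{i-l})+b(v_{i-n}-v_i)+c(a_{i-n}-a_i)\Big].\tag{2}$$

We call $(\alpha,b,c)$ the *total gains*. The law of [1] with *per-link gains* $(\alpha_0,b_0,c_0)$ is the case of equal weights $w_n=1/m$ and $(\alpha,b,c)=m(\alpha_0,b_0,c_0)$.

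With $W_l=\sum_{n>l}w_n$, define

$$w(z)=\sum_{n=1}^m w_nz^n,\qquad W(z)=\sum_{l=0}^{m-1}W_lz^l=\frac{1-w(z)}{1-z},\qquad \mu=W(1)=\sum_{n=1}^m nw_n.\tag{3}$$

The *mean look-ahead* $\mu$ is the factor by which (2) multiplies the response to a spacing error shared by all vehicles. For equal weights, $\mu=(m+1)/2$.

### B. Predictor-Feedback Law

The predictor of [1] integrates the models of vehicles $i,\dots,i-m$ over a horizon $D$, using the available states and past inputs. For the ego vehicle it returns $v_i(t+D)$, $a_i(t+D)$, and the spacing

$$s_i(t)+\int_t^{t+D}\big(v_{i-1}(t'-\theta)-v_i(t')\big)\,dt'.\tag{4}$$

For the predecessors it returns the states at time $t+D-\theta$. The control law is (2) evaluated at these predictions.

Taking Laplace transforms of the deviations from equilibrium gives $V_i=\sum_{n=1}^mG_nV_{i-n}$, where

$$G_n(s)=\frac{e^{-s\theta}\big(w_n\chi(s)-\alpha W_ns\big)+\delta_{n1}\,ke^{-sD}(1-e^{-s\theta})}{p(s)},\tag{5}$$

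$$\chi(s)=cs^2+bs+k,\qquad p(s)=s^3+\Big(\frac1\tau+c\Big)s^2+(\alpha+b)s+k.\tag{6}$$

Here $\delta_{n1}$ is the Kronecker symbol. For equal weights these are the transfer functions of [1, Appendix A]. The roots of $p$ are the closed-loop poles of each vehicle, and they do not depend on the weights.

## III. String Stability Analysis

### A. Main Results

Suppose that one vehicle maneuvers while those ahead of it cruise. The transfer function $g_i$ from its speed to the speed of the vehicle $i$ places behind satisfies

$$g_0=1,\qquad g_i=0\ \ (i<0),\qquad g_i=\sum_{n=1}^mG_ng_{i-n}\ \ (i\ge1).\tag{7}$$

We call the platoon *string stable* if $p$ is Hurwitz and $\sup_i\|g_i\|_\infty<\infty$. The bound may depend on the controller, including $m$. We call it *exponentially string unstable* if $p$ is Hurwitz and $\limsup_i\|g_i\|_\infty^{1/i}>1$. The test used in [1] is

$$\sum_{n=1}^m\|G_n\|_\infty\le1.\tag{8}$$

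It implies $\|g_i\|_\infty\le1$ by induction, so our necessary conditions apply to it as well.

***Theorem 1:*** Let the weights be equal, $\theta=0$, and $D\ge0$.

(i) If $p$ is Hurwitz, the platoon is exponentially string unstable unless

$$\sqrt{\frac{(2m+1)\alpha}{6}}\le\sqrt{b+\frac\alpha2}+\sqrt{\frac c\tau+\frac1{\tau^2}}.\tag{9}$$

(ii) The gains $\kappa(\alpha,b,c)$ are string stable for all sufficiently large $\kappa$ if

$$\Bigg|\sqrt{\frac{(2m+1)\alpha}{6}}-\sqrt{b+\frac\alpha2}\,\Bigg|<\sqrt{\frac c\tau}.\tag{10}$$

*Proof:* See Appendix B.

The term $1/\tau^2$ is negligible at high gain, so part (ii) shows that (9) is sharp in that limit.

***Theorem 2:*** Let $\theta>0$, let $D$, $m$, and the weights be arbitrary, and put $\Omega=\sqrt{2k/c}+4\pi/\theta$. If $p$ is Hurwitz, the platoon is exponentially string unstable unless

$$\alpha\mu\le\Omega^2+\Big(4c+\frac1\tau\Big)\Omega+2(\alpha+b).\tag{11}$$

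*Proof:* See Appendix C.

***Corollary 1:*** Fix $\tau,h>0$, $\theta\ge0$, and positive per-link gains. There is $m_0$ such that, for all $m\ge m_0$ and all $D\ge0$, the law of [1] makes each vehicle stable and the platoon exponentially string unstable.

*Proof:* The polynomial $p$ is Hurwitz when $(1/\tau+mc_0)(\alpha_0+b_0)>\alpha_0/h$, which holds for large $m$. For $\theta=0$, condition (9) reads

$$\sqrt{\frac{(2m+1)\alpha_0}{6}}\le\sqrt{b_0+\frac{\alpha_0}2}+\sqrt{\frac{c_0}\tau+\frac1{m\tau^2}},\tag{12}$$

and this fails for large $m$. For $\theta>0$, the number $\Omega$ does not depend on $m$. The left side of (11) is then quadratic in $m$ and the right side is affine. ∎

The first remedy is to retune the gains for each $m$. Define the *decay rate* $\sigma$ as the distance from the roots of $p$ to the imaginary axis.

***Corollary 2:*** Let the weights be equal and $\theta=0$, and fix $h,\tau,D$. The supremum $\sigma^*(m)$ of the decay rate over all string stable positive gains satisfies

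$$\sigma^*(m)=(1+o(1))\sqrt{\frac{3}{mh\tau}}\qquad(m\to\infty).\tag{13}$$

*Proof:* See Appendix B.

The second remedy keeps the total gains, and hence the poles, and changes the weights. We assume that $p$ is Hurwitz and that

$$\omega^4+\Big(\frac1{\tau^2}+\frac{2c}\tau-2(\alpha+b)\Big)\omega^2+\alpha^2+2\alpha b-\frac{2k}\tau>0\quad\text{for all }\omega\ge0.\tag{14}$$

For $\omega>0$ the left side equals $(|p(j\omega)|^2-|\chi(j\omega)|^2)/\omega^2$. Thus (14) is the strict form of (8) for $m=1$ and $\theta=0$.

***Theorem 3:*** Fix $\tau,h,D,\alpha,b,c$ such that $p$ is Hurwitz and (14) holds. Let $\mu^*(m,\theta)$ be the supremum of $\mu$ over all string stable weights $w_1,\dots,w_m$. As $m\to\infty$ and $\theta\to0$, at any relative rate,

$$\mu^*(m,\theta)=\frac{1+o(1)}{\alpha\tau\theta}\tanh^2\Big(\frac{\ln m}{\pi}\sqrt{\frac\theta\tau}\Big).\tag{15}$$

The value $\theta=0$ is allowed, with the right side read as a limit. In particular,

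$$\mu^*(m,0)\sim\frac{\ln^2m}{\pi^2\alpha\tau^2}\ \ (m\to\infty),\qquad \sup_m\mu^*(m,\theta)\sim\frac1{\alpha\tau\theta}\ \ (\theta\to0).\tag{16}$$

Moreover, there are $C,\theta_0>0$, independent of $m$, such that all string stable weights with $\theta\le\theta_0$ satisfy

$$\sum_{l>n}w_l\le C\,\frac{\ln n}{n}\qquad(n\ge2).\tag{17}$$

*Proof:* See Appendix D.

*Remark 1:* The mechanism can be seen when all vehicles move in phase and $\theta=0$. Relative speeds and accelerations then vanish, and the speed obeys an oscillator with polynomial $s^2+s/\tau+\alpha\mu$. Look-ahead stiffens this oscillator, while $b$ and $c$ do not damp it. When $\alpha\mu$ is large, a small phase lag between vehicles, or a small communication delay, overcomes the damping $1/\tau$.

*Remark 2:* The test (8) has a much lower ceiling of its own. Let $\theta=0$. Since $G_n(0)=w_n$, it forces $\|G_n\|_\infty=w_n$. Comparing terms of order $\omega^2$ gives

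$$(w_nb-\alpha W_n)^2\le w_n^2\big((\alpha+b)^2-2k/\tau\big).$$

Hence $\alpha W_n\le(\alpha+2b)w_n$, and summing over $n\ge1$ gives $\mu\le2+2b/\alpha$. For equal weights, the case $n=1$ gives $m<2+2b/\alpha$, and then $\sigma<6/(mh)$ by (B.6). So (8) cannot certify either (13) or the growth in (16).

*Remark 3:* The results concern the family (2) and not every MPF controller. Suppose that $hv_{i-l}$ in (2) is replaced by $hv_i$, as in the spacing policy of [5]–[7], and that $\theta=0$. Then $G_n=w_n\chi/\tilde p$, where $\tilde p$ is $p$ with $\alpha+b$ replaced by $B=\alpha\mu+b$. We have

$$\frac{|\tilde p(j\omega)|^2-|\chi(j\omega)|^2}{\omega^2}=(\omega^2-B)^2+\Big(\frac1{\tau^2}+\frac{2c}\tau\Big)\omega^2-b^2-\frac{2k}\tau .$$

For large $\mu$ this is positive and $\tilde p$ is Hurwitz, so (8) holds. The price is a slow pole, asymptotic to $-1/(h\mu)$.

### B. Numerical Illustration

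Take the per-link gains $(5,10,2)$ of [1] and $\theta=0$. The entries below are evaluations of Remark 2 and of (12). They hold for every $h$ and $D$.

| Lag $\tau$ | Test (8) fails for | String stability fails for |
|---|---|---|
| 0.1 s | $m\ge6$ | $m\ge41$ |
| 0.2 s | $m\ge6$ | $m\ge28$ |
| 0.3 s | $m\ge6$ | $m\ge23$ |

The reversal at $m=5$ in [1] thus occurs next to a ceiling that the test has even without delay. The last column gives ranges that are certainly too long, although instability may begin earlier.

### C. Choice of Gains and Weights

For equal weights and $\theta=0$, choose a target rate $0<\sigma<2/h$ such that

$$\Big|\sigma\sqrt{(2m+1)h/6}-\sqrt{2\sigma-h\sigma^2/2}\Big|<\frac1{\sqrt\tau},\tag{18}$$

and set $(\alpha,b,c)=\kappa(h\sigma^2,\,2\sigma-h\sigma^2,\,1)$. By Theorem 1(ii), these gains are string stable for large $\kappa$. They give $p(s)=s^3+s^2/\tau+\kappa(s+\sigma)^2$, so two poles tend to $-\sigma$ and the third to $-\infty$.

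Increasing the headway does not always help. For equal weights, $\theta=0$, $m\ge2$, and fixed $k,b,c$, condition (9) implies

$$\sqrt{kh}\,\Big(\sqrt{(2m+1)/6}-\sqrt{1/2}\Big)\le\sqrt b+\sqrt{c/\tau+1/\tau^2}.$$

The string stable headways are therefore also bounded from above.

If the poles are to be kept, (17) shows that most of the weight must stay on a number of vehicles that does not grow with $m$. Asymptotically optimal weights are constructed in Appendix D. Formula (15) is asymptotic in $\ln m$ and is not a numerical estimate for short ranges.

## IV. Conclusions and Future Work

Under the MPF predictor-feedback law, a vehicle in a homogeneous platoon can listen to too many predecessors, and no delay is needed for this to happen. Without communication delay, retuning the gains restores string stability at a best decay rate of order $m^{-1/2}$. Reweighting preserves the poles, but under (14) it yields a mean look-ahead of order only $\ln^2m$. Any positive communication delay makes the mean look-ahead bounded.

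We have not determined the exact critical range at moderate gains, or the analog of (13) for $\theta>0$. Heterogeneous platoons also remain to be treated.

## Appendix A: A Root Test

Let $F(s,z)=p(s)\big(1-\sum_nG_n(s)z^n\big)$. From (3) and (5),

$$F(s,z)=s^3+\frac{s^2}\tau+(1-e^{-s\theta})\big(\chi(s)+\alpha s-kze^{-sD}\big)+e^{-s\theta}W(z)\big[(1-z)\chi(s)+\alpha s\big].\tag{A.1}$$

By (7), $\sum_{i\ge0}g_i(s)z^i=p(s)/F(s,z)$. Throughout the appendices we write

$$\beta=b+\frac\alpha2,\qquad \eta=1-w(z)=(1-z)W(z).$$

Note that $|\eta|\le2$ for $|z|\le1$.

***Lemma 1:*** Let $p$ be Hurwitz.

(a) If $F(s,z)=0$ for some $\operatorname{Re}s>0$ and $|z|\le1$, the platoon is exponentially string unstable.

(b) If $W(z)\ne0$ and $F(j\omega,z)\ne0$ for all $\omega>0$ and $|z|\le1$, the platoon is string stable.

*Proof:* (a) The zeros of the entire function $F(\cdot,z)$ move continuously with $z$, so we may assume $|z|<1$. The series $\sum g_i(s)z^i$ then has radius of convergence less than one. The claim follows from $|g_i(s)|\le\|g_i\|_\infty$.

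(b) Write $F(j\omega,z)/p(j\omega)=\prod_{l=1}^m(1-\lambda_lz)$ with $|\lambda_1|\ge\dots\ge|\lambda_m|$. At $\omega=0$ the product is $(1-z)W(z)$. Hence $|\lambda_1|\le1$ for all $\omega\ge0$, which settles $m=1$. For $m\ge2$ we also have $|\lambda_2|<1$ for all $\omega\ge0$. The function $|\lambda_2|$ is continuous and tends to zero as $\omega\to\infty$, so $|\lambda_2|\le\rho$ for some $\rho<1$. Multiplying the geometric series gives $|g_i(j\omega)|\le(1-\rho)^{1-m}$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 2

Here $w_n=1/m$, $\theta=0$, and $A=(2m+1)\alpha/6$.

*Proof of Theorem 1(i).* Let $z=e^{-2j\varphi}$ with $0<\varphi<\pi/(m+1)$. Then $m\eta=2E+jS$, where

$$E=\sum_{n=1}^m\sin^2n\varphi=\frac{(2m+1)\sin\varphi-\sin(2m+1)\varphi}{4\sin\varphi},$$

$$S=\sum_{n=1}^m\sin2n\varphi=\frac{\cos\varphi-\cos(2m+1)\varphi}{2\sin\varphi}=\frac{\sin m\varphi\,\sin(m+1)\varphi}{\sin\varphi}.$$

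Both are positive, so $1/\eta=X-jY$ with $X,Y>0$. We first show that

$$\frac YX\le\frac{3\cot\varphi}{2m+1},\qquad X\le1.\tag{B.1}$$

For $n\le m$, the function $\sin n\varphi/\sin\varphi=\sum_{l=1}^n\cos(n+1-2l)\varphi$ is positive and nonincreasing on our interval. So $E/\sin^2\varphi$ is nonincreasing, and

$$3\cot\varphi\ge\frac{d}{d\varphi}\ln(E\sin\varphi)=(2m+1)\frac{S}{2E}=(2m+1)\frac YX .$$

Next, $w(z)=d\,e^{-j(m+1)\varphi}$, where $d=\frac1m\sum_{l=1}^m\cos(m+1-2l)\varphi$ is positive and at least $\cos(m+1)\varphi$. Thus $|w(z)|^2\ge\operatorname{Re}w(z)$. This is equivalent to $|\eta|^2\ge\operatorname{Re}\eta$, which proves (B.1).

Suppose that the platoon is not exponentially string unstable. By Lemma 1(a), the cubic $P(s)=F(s,z)/\eta$ has no root with positive real part. Using $1/(1-z)=(1-j\cot\varphi)/2$, we find

$$\operatorname{Re}P(j\omega)=k+\frac\alpha2\,\omega\cot\varphi-\Big(c+\frac X\tau\Big)\omega^2-Y\omega^3,\qquad \operatorname{Im}P(j\omega)=\omega\Big(\beta+\frac{Y\omega}\tau-X\omega^2\Big).\tag{B.2}$$

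Let $\omega_+$ be the positive zero of the imaginary part. We claim that $\operatorname{Re}P(j\omega_+)\le0$. Otherwise $P(j\omega)$ would not vanish on $[0,\omega_+]$, and its argument would start at $0$, lie in $(0,\pi)$, and return to $0$. This is impossible, since the location of the roots makes the argument nondecreasing.

Put $y=Y\omega_+/\tau$, so that $X\omega_+^2=\beta+y$. The claim gives

$$\frac\alpha2\cot\varphi\le Y\omega_+^2+\Big(c+\frac X\tau\Big)\omega_+=\frac YX(\beta+y)\Big(1+\frac{c+X/\tau}{\tau y}\Big).$$

With (B.1) we obtain

$$A\le(\beta+y)\Big(1+\frac{c/\tau+1/\tau^2}{y}\Big).\tag{B.3}$$

As $\varphi\to0$, we have $Y\to\infty$ and $\omega_+\ge\sqrt\beta$, so $y\to\infty$. As $\varphi\to\pi/(m+1)$, we have $Y\to0$ and $X\to m/(m+1)$, so $y\to0$. By continuity we may take $y=\sqrt{\beta(c/\tau+1/\tau^2)}$, and (B.3) becomes (9). ∎

*Proof of Theorem 1(ii).* The polynomial $p$ of the scaled gains is Hurwitz for large $\kappa$. Since $w_1>0$, the only solution of $w(z)=1$ in the closed unit disc is $z=1$. Hence $W$ has no zero there.

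Suppose that the claim fails. By Lemma 1(b), along a sequence $\kappa\to\infty$ there are $s=j\omega$, $\omega>0$, and $|z|\le1$ with

$$z-1=\frac{\alpha s}{\chi(s)}+\frac{s^2(s+1/\tau)}{\kappa\chi(s)W(z)},\tag{B.4}$$

where $\alpha$ and $\chi$ refer to the unscaled gains. We have

$$|1+\alpha s/\chi(s)|^2=1+2\alpha\beta\omega^2/|\chi(s)|^2.$$

For bounded $\omega$ the last term of (B.4) is $O(\omega^2/\kappa)$, which would give $|z|>1$. Therefore $\omega\to\infty$.

Put $\xi_1=\alpha/(c\omega)\to0$ and $\xi_2=\omega/(\kappa c\mu)$. Multiplying (B.4) by $W(z)$ gives $w(z)=1+j\mu\xi_2(1+o(1))+o(1)$. Since $|w(z)|\le1$, it follows that $\xi_2\to0$. Also $z-1=O(\xi_1+\xi_2)$ by (B.4).

Now expand (B.4), using $W'(1)/W(1)=(m-1)/3$ and $\xi_2/\omega=c\xi_1\xi_2/\alpha$:

$$z-1=j(\xi_2-\xi_1)+\frac b\alpha\xi_1^2+\frac{c/\tau-b}{\alpha}\xi_1\xi_2+\frac{m-1}3\xi_2(\xi_2-\xi_1)+O\big((\xi_1+\xi_2)^3\big).$$

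It follows that

$$\frac\alpha2(|z|^2-1)=\big(\sqrt\beta\,\xi_1-\sqrt A\,\xi_2\big)^2+\Big[\frac c\tau-\big(\sqrt A-\sqrt\beta\big)^2\Big]\xi_1\xi_2+O\big((\xi_1+\xi_2)^3\big).\tag{B.5}$$

By (10), the quadratic form is at least a positive multiple of $(\xi_1+\xi_2)^2$ for $\xi_1,\xi_2\ge0$. So $|z|>1$ for large $\kappa$, a contradiction. ∎

*Proof of Corollary 2.* Let the roots of $p$ be $-\lambda_1,-\lambda_2,-\lambda_3$, with $\operatorname{Re}\lambda_l\ge\sigma$. Put $a=c+1/\tau=\sum\operatorname{Re}\lambda_l$. Then $(\alpha+b)/k=\sum1/\lambda_l$ and $k\ge\prod\operatorname{Re}\lambda_l\ge\sigma^2(a-2\sigma)$. Since $a-2\sigma\ge a/3\ge1/(3\tau)$, we get

$$\frac{\alpha+b}k\le\frac3\sigma,\qquad \frac ak\le\frac{1+6\sigma\tau}{\sigma^2}.\tag{B.6}$$

Dividing (9) by $\sqrt k$ yields

$$\sqrt{\frac{(2m+1)h}6}\le\sqrt{\frac3\sigma}+\sqrt{\frac1{\tau\sigma^2}+\frac6\sigma}.$$

The right side decreases in $\sigma$ and is asymptotic to $1/(\sigma\sqrt\tau)$ as $\sigma\to0$. This proves the upper bound in (13).

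For the lower bound, fix $t\in(0,1)$ and put $\sigma=t\sqrt{3/(mh\tau)}$. The left side of (18) tends to $t/\sqrt\tau$. For large $m$, the gains of Section III-C therefore give string stable decay rates arbitrarily close to $\sigma$. Let $t\to1$. ∎

## Appendix C: Proof of Theorem 2

Define

$$L(s)=cs+\alpha+b+k\frac{1-e^{-sD}}s,\qquad H(s)=s^2+\frac s\tau+L(s).\tag{C.1}$$

By (A.1), $F(s,1)/s=H(s)+e^{-s\theta}(\alpha\mu-L(s))$.

Let $l$ be the least odd positive integer with $l\pi/\theta>\sqrt{2k/c}$, so that $(l+2)\pi/\theta\le\Omega$. Consider the half-strip $\operatorname{Re}s\ge0$, $l\pi\le\theta\operatorname{Im}s\le(l+2)\pi$. On it, the last term of $L$ has modulus at most $2k/\operatorname{Im}s<c\operatorname{Im}s$. Hence $\operatorname{Im}L>0$ and $\operatorname{Im}H>0$. With principal logarithms, the function

$$\Psi(s)=s\theta+\ln H(s)-\ln\big(\alpha\mu-L(s)\big)-j(l+2)\pi\tag{C.2}$$

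is therefore continuous on the half-strip.

The two logarithmic terms together have imaginary part in $(0,2\pi)$. So $\operatorname{Im}\Psi$ is negative on the lower side and positive on the upper side. Also $\operatorname{Re}\Psi\to+\infty$ uniformly as $\operatorname{Re}s\to\infty$.

On the left side, $|L|\le2c\Omega+\alpha+b$ and $|H|\le\Omega^2+\Omega/\tau+|L|$. If (11) fails, then $|H|<|\alpha\mu-L|$ there, so $\operatorname{Re}\Psi<0$.

The Poincaré–Miranda theorem, applied on a long rectangle, gives a zero of $\Psi$ with $\operatorname{Re}s>0$. Since $l+2$ is odd, $F(s,1)=0$ at this point. Lemma 1(a) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Constants in this appendix do not depend on $m$, $\theta$, or the weights.

### 1) Preliminaries

For $u\in\mathbb C$ and $\gamma>0$, define

$$\Lambda(u)=2|\operatorname{Im}\sqrt u|+\theta|u|,\qquad T_\gamma(x)=\sqrt{\frac\gamma\theta}\,\tanh\frac{\sqrt{\gamma\theta}\,x}\pi .\tag{D.1}$$

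For $\theta=0$ all formulas are read as limits, so that $T_\gamma(x)=\gamma x/\pi$. We must show that $\alpha\mu^*\sim T_{1/\tau}(\ln m)^2$.

Since $2|\operatorname{Im}\sqrt u|=\sqrt{2(|u|-\operatorname{Re}u)}$, the function $\Lambda$ is subadditive. For $x\ge0$ and $t\ge1$, concavity of $\tanh$ gives

$$T_\gamma(tx)\le tT_\gamma(x),\qquad T_{t\gamma}(x)\le tT_\gamma(x).\tag{D.2}$$

The function $T_\gamma$ maps the strip $|\operatorname{Im}x|<\pi^2/(4\sqrt{\gamma\theta})$ conformally onto the disc $\theta|\zeta|^2<\gamma$. For real $P,Q$,

$$\tanh(P+jQ)=\frac{\sinh2P+j\sin2Q}{\cosh2P+\cos2Q}.\tag{D.3}$$

Hence $\zeta=T_\gamma(x)$ satisfies

$$\frac{2\operatorname{Im}\zeta}{\gamma-\theta|\zeta|^2}=\frac1{\sqrt{\gamma\theta}}\tan\Big(\frac2\pi\sqrt{\gamma\theta}\,\operatorname{Im}x\Big).$$

This identity has two consequences:

$$\Lambda(\zeta^2)<\gamma\ \Longrightarrow\ |\operatorname{Im}T_\gamma^{-1}(\zeta)|<\frac\pi2,\tag{D.4}$$

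$$|\operatorname{Im}x|\le\frac\pi2,\ \ \gamma\theta\le1\ \Longrightarrow\ \Lambda\big(T_\gamma(x)^2\big)\le\gamma\,\frac{\tan\sqrt{\gamma\theta}}{\sqrt{\gamma\theta}}.\tag{D.5}$$

We also use the Schwarz lemma for a strip. If $f$ is analytic in the unit disc, real on $(-1,1)$, and $|\operatorname{Im}f|\le\pi/2$, then

$$|f(z)-f(0)|\le\ln\frac{1+|z|}{1-|z|},\qquad |f'(r)|\le\frac2{1-r^2}\quad(0\le r<1).\tag{D.6}$$

### 2) Upper bound

Put $K=1/\tau+2c+2$ and $u=\alpha W(z)$.

***Lemma 2:*** For each $\varepsilon\in(0,1)$ there is $R\ge\alpha$ with the following property. If the platoon is string stable, $|z|\le1$, $|u|\ge R$, and $\theta|u|\le K$, then

$$\Lambda(u)\le\frac1\tau+c|\eta|+\varepsilon.\tag{D.7}$$

*Proof:* Choose $\zeta$ with $\zeta^2=u$ and $\operatorname{Im}\zeta\le0$. Let $s=j\zeta+x$ with $|x|\le K+1$. Then $\operatorname{Re}s\ge-K-1$, so $e^{-sD}=O(1)$. Also $s\theta=O(1/|\zeta|)$. In (A.1) divided by $s$, the term with the factor $1-e^{-s\theta}$ is therefore $O(1)$. The other terms are

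$$s^2+\frac s\tau=-u+j\zeta\Big(2x+\frac1\tau\Big)+O(1),\qquad e^{-s\theta}\Big(u+\eta\frac{\chi(s)}s\Big)=u+j\zeta(c\eta-\theta u)+O(1).$$

Thus, uniformly as $|\zeta|\to\infty$,

$$\frac{F(s,z)}{j\zeta s}=2x+\frac1\tau+c\eta-\theta u+O(1/|\zeta|).$$

By Rouché's theorem, there is a zero with $2x=\theta u-1/\tau-c\eta+O(1/|\zeta|)$. Lemma 1(a) requires $\operatorname{Re}s\le0$ at this zero, so

$$2|\operatorname{Im}\zeta|+\theta\operatorname{Re}u\le\frac1\tau+c|\eta|+O(1/|\zeta|).$$

In particular $\operatorname{Im}\zeta=O(1)$. Hence $\theta(|u|-\operatorname{Re}u)=2\theta(\operatorname{Im}\zeta)^2=O(1/|u|)$, and (D.7) follows. ∎

Fix $\varepsilon\in(0,1)$ and a string stable platoon. Choose $R'>R$ such that $2|\operatorname{Im}\sqrt{u+R'}|\le\varepsilon$ whenever $|u|\le R$. Let $\theta(R+R')\le\varepsilon$.

The continuous function $\theta|u(z)|$ is below $K$ at $z=0$. It cannot take the value $K$, because (D.7) would then give $K\le K-1$. So (D.7) holds wherever $|u(z)|\ge R$.

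For $|z|<1$, the value $W(z)$ is a quotient of two numbers with positive real part, and so avoids $(-\infty,0]$. The principal root $\zeta(z)=\sqrt{\alpha W(z)+R'}$ is therefore analytic. Use subadditivity where $|u|\ge R$, and the choice of $R'$ elsewhere. This gives

$$\Lambda\big(\zeta(z)^2\big)\le\frac1\tau+c|\eta(z)|+2\varepsilon\le K\qquad(|z|<1).\tag{D.8}$$

Applying (D.6) to $\pi\zeta/K$, we obtain

$$|\zeta(z)|\le\sqrt{\alpha+R'}+\frac K\pi\ln\frac2{1-|z|},\qquad |\zeta'(r)|\le\frac{2K}{\pi(1-r)}.\tag{D.9}$$

At $r=1-1/n$, these bounds give $\alpha W'(r)=2\zeta(r)\zeta'(r)=O(n\ln n)$. The coefficients $W_l$ are nonincreasing, so $W'(r)\ge W_n\sum_{l=1}^nlr^{l-1}\ge n^2W_n/(2e)$. Taking $\varepsilon=1/2$ proves (17).

To reach the sharp constant we remove the term $c|\eta|$ from (D.8). Let $\Delta$ be the open disc with center $1-\rho$ and radius $\rho\le1/2$. On $\Delta$ we have $|1-z|\le2\rho$ and $|1-z|^2\le2(1-|z|)$. By (D.9),

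$$|\eta(z)|=|1-z|\,|W(z)|=O\big(|1-z|(1+\ln^2|1-z|)\big)\qquad(z\in\Delta).$$

We can thus fix $\rho$, depending only on $\varepsilon$, such that $c|\eta|<\varepsilon$ on $\Delta$.

Put $\gamma=1/\tau+3\varepsilon$. By (D.8) and (D.4), the function $f=T_\gamma^{-1}\circ\zeta$ is analytic on $\Delta$, with $|\operatorname{Im}f|<\pi/2$. By (D.9), $f(1-\rho)$ is bounded for all sufficiently small $\theta$. Apply (D.6) on $\Delta$ at the point $r=1-\varepsilon/m$, for large $m$. It gives $f(r)\le\ln m+C_\varepsilon$.

Since $W(r)\ge r^m\mu\ge(1-\varepsilon)\mu$, we conclude that

$$(1-\varepsilon)\alpha\mu\le\zeta(r)^2\le T_\gamma(\ln m+C_\varepsilon)^2.$$

By (D.2), the upper limit of $\alpha\mu^*/T_{1/\tau}(\ln m)^2$ is at most $(1+3\varepsilon\tau)^2/(1-\varepsilon)$. Letting $\varepsilon\to0$ proves the upper bound.

### 3) A sufficient condition

***Lemma 3:*** For each $0<\gamma'<1/\tau$ there is $\delta\in(0,1)$ with the following property. The platoon is string stable if $\theta\le\delta$ and, for all $|z|\le1$,

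$$\operatorname{Re}W\ge1-\delta,\qquad|\arg W|\le\delta,\qquad|(1-z)(W-1)|\le\delta,\qquad\Lambda(\alpha W)\le\gamma'.\tag{D.10}$$

*Proof:* Suppose not. By Lemma 1(b), along a sequence $\delta\to0$ there are platoons satisfying the hypotheses and zeros $F(s,z)=0$ with $s=j\omega$, $\omega>0$, and $|z|\le1$. Put $\nu=W(z)$. Then (A.1) gives

$$\alpha\nu=-e^{s\theta}\Big(s^2+\frac s\tau\Big)-(e^{s\theta}-1)\frac{\chi(s)+\alpha s-kze^{-sD}}s-\eta\frac{\chi(s)}s.\tag{D.11}$$

After passing to a subsequence, one of three cases occurs.

*Case $\omega\to\infty$.* By (D.11), $\alpha|\nu|\sim\omega^2$. The last two conditions in (D.10) then give $\eta\to0$ and $\theta\omega^2=O(1)$. Returning to (D.11),

$$\alpha\nu=\omega^2+j\omega(\theta\omega^2-1/\tau)+o(\omega).$$

Hence $\Lambda(\alpha\nu)=|\theta\omega^2-1/\tau|+\theta\omega^2+o(1)\ge1/\tau+o(1)$. This contradicts (D.10).

*Case $\omega\to\omega_0\in(0,\infty)$.* By (D.11), $\nu$ is bounded, so we may assume that $\nu$ and $z$ converge. In the limit $\nu$ is real, $(1-z)(\nu-1)=0$, and

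$$s^3+s^2/\tau+\nu\big[(1-z)\chi(s)+\alpha s\big]=0,\qquad s=j\omega_0.$$

If $z=1$, the real part gives $\omega_0^2/\tau=0$, which is false. If $\nu=1$, then $p(j\omega_0)=z\chi(j\omega_0)$, which contradicts (14).

*Case $\omega\to0$.* With $L$ from (C.1), the equation $F=0$ can be written as

$$z-1=\frac{\alpha s+\nu^{-1}\big[e^{s\theta}(s^3+s^2/\tau)+(e^{s\theta}-1)sL(s)\big]}{\chi(s)+\nu^{-1}ke^{-sD}(e^{s\theta}-1)}.$$

Here $|1/\nu|\le1+o(1)$ and $\theta\to0$. The numerator is $\alpha s+s^2/(\tau\nu)+o(\omega^2)$ and the denominator is $k+bs+o(\omega)$. Therefore

$$|z|^2=1+\frac{2\omega^2}k\Big(h\beta-\frac1\tau\operatorname{Re}\frac1\nu+o(1)\Big).$$

At $\omega=0$, condition (14) says that $h\beta>1/\tau$. So $|z|>1$ eventually, a contradiction. ∎

### 4) Construction of the weights

We use the following characterization of Hausdorff moment sequences [14]. Suppose that a function is analytic with nonnegative imaginary part in the upper half-plane, and is analytic and nonnegative on $(-\infty,1)$. Then its Taylor coefficients at $0$ are the moments of a finite positive measure on $[0,1]$. In particular, they are nonnegative and nonincreasing.

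Fix $0<\gamma<\gamma'<1/\tau$ and take $\delta$ from Lemma 3. Let $\varepsilon\in(0,1/2)$, $\gamma\theta\le1$, and $r=1-2(\ln m)/m$, with $m\ge2$. Define

$$y(z)=\varepsilon^2(1-rz)^{-\varepsilon},\qquad x(z)=\frac{\ln(1+y(z))}\varepsilon,\qquad \Phi(z)=\frac{T_\gamma(x(z))^2}\alpha=\sum_{n\ge0}\phi_nz^n.\tag{D.12}$$

If $\operatorname{Im}z>0$, then $0<\arg y<\varepsilon\pi$. Hence $\operatorname{Re}x>0$ and $0<\operatorname{Im}x<\pi$. By (D.3), $T_\gamma(x)$ lies in the open first quadrant, so $\operatorname{Im}\Phi>0$. Moreover, $\Phi$ is analytic and positive on $(-\infty,1/r)$. Applying the cited result to $\Phi(z/r)$ shows that $\phi_n$ is nonincreasing and $0\le\phi_n\le\phi_0r^n$.

Now let $|z|\le1$. Then $|\arg y|\le\varepsilon\pi/2$, so $|\operatorname{Im}x|\le\pi/2$. From $\ln(1+y)=\int_0^1(t+1/y)^{-1}dt$ we also get

$$|\arg x|\le\frac{\varepsilon\pi}2,\qquad|x|\le\varepsilon|1-rz|^{-\varepsilon}.$$

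For $v=P+jQ$ with $|Q|\le P$, formula (D.3) gives $|\arg\tanh v|\le|\arg v|$. In this sector $|\cosh v|^2=\cosh^2P-\sin^2Q\ge1$, so also $|\tanh v|\le|v|$. Put $C_0=\gamma^2/(\pi^2\alpha)$ and use $|1-z|\le2|1-rz|\le4$. We obtain

$$|\arg\Phi(z)|\le\varepsilon\pi,\qquad\phi_0\le C_0\varepsilon^2,\qquad|(1-z)\Phi(z)|\le4C_0\varepsilon^2.\tag{D.13}$$

Take $\varepsilon$ so small that $C_0\varepsilon^2\le1/2$. Set $W_0=1$, $W_n=\phi_n$ for $1\le n<m$, and $W_m=0$. The weights $w_n=W_{n-1}-W_n$ are nonnegative and sum to one. For $|z|\le1$ they satisfy

$$\big|W(z)-(1-\phi_0+\Phi(z))\big|\le\frac{r^m}{1-r}\le\frac1m.\tag{D.14}$$

By (D.13) and (D.14), the first three conditions in (D.10) hold if $\varepsilon$ is fixed small enough and $m$ is large. By (D.5), (D.14), and subadditivity, $\Lambda(\alpha W)\le\gamma+o(1)$ uniformly on the disc as $m\to\infty$ and $\theta\to0$. Lemma 3 then shows that these weights are string stable for all large $m$ and small $\theta$.

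Finally, $\mu=W(1)\ge\Phi(1)$ by (D.14), and

$$x(1)\ge\ln\frac m{2\ln m}+\frac{2\ln\varepsilon}\varepsilon=(1-o(1))\ln m .$$

By (D.2), $\alpha\mu\ge(1-o(1))(\gamma\tau)^2\,T_{1/\tau}(\ln m)^2$. Letting $\gamma\to1/\tau$ completes the proof of (15).

The first formula in (16) is the case $\theta=0$. The second follows by letting $m\to\infty$ first, since $\mu^*$ is nondecreasing in $m$. ∎
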